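# WHEN MORE MEMORY STOPS HELPING: CEILINGS ON THE OUTPUTS OF LINEAR RECURRENT LANGUAGE MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of its memory can a recurrent language model use? We answer this question, up to logarithmic factors, for deep linear recurrences whose cells have range $[-B,B]$ and receive unit Gaussian noise at each update. With vocabulary size $K$, a layer of $d$ cells whose gates mix at most $b$ cells is worth

$$\min\Big\{\frac{d}{\ln K},\ B\sqrt{\frac d{\ln K}},\ bB^2\Big\}$$

freely chosen output tokens, and the values of the layers add. The upper bound holds for all weights and prompts, including expansive input-dependent gates, arbitrary computation between layers, and unlimited chain of thought. Its last term is a ceiling that does not depend on state size, and it is attained up to an absolute constant. The best $L$-layer model with diagonal gates, the class containing Mamba and Gated Linear Attention, therefore copies $\Theta(LB^2)$ tokens, however much memory it is given. Gated DeltaNet raises the ceiling to $\widetilde\Theta(LB^4)$. A channel-wise gate followed by one reflection is as valuable as a dense gate, although neither ingredient escapes a ceiling alone. Memories of equal size and precision can thus differ polynomially in what they allow a model to generate.

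## 1 Introduction

A recurrent language model keeps what it has read in a state of fixed size, and the usual remedy for poor recall is to enlarge that state. The standard lower bounds are consistent with this remedy. They compare the bits a task requires with the bits the state holds, so they disappear as the state grows (Jelassi et al., 2024; Arora et al., 2024; Wen et al., 2025).

Anonymous (2026) argue that the remedy must eventually fail. They count the outputs that a frozen model can be prompted to generate, place a causal cut between prompt and generation, and bound the count by the smallest of a prompt term, a memory term, and a model term. They leave open where memory ceases to be the limiting resource. Their only concrete model term is a transformer bound of Meyer et al. (2026), and they give no matching constructions. Gated Linear Attention (GLA) and Gated DeltaNet receive the same bound.

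We locate the transition for linear recurrent architectures. We make one change to the notion of robustness: the state is perturbed whenever it is updated, rather than once at the cut. Some change is necessary, because with a single perturbation one GLA layer can already use every cell (Section 4.1). With noise at every update, the answer depends on the form of the gate.

**Table 1.** Tokens that an optimal layer contributes once its number of cells $d$ is large. Here $\kappa=\ln K$, and $B$ is the ratio of cell range to noise. Tildes and the last column suppress logarithmic factors. The constructions require $\ln d$ to be at most a constant multiple of $B^2$.

| Update | Value in tokens | Useful cells |
|---|---|---|
| Diagonal gate (Mamba, GLA) | $\Theta(B^2)$ | $\kappa B^2$ |
| Blocks of size $b$ | $\Theta(bB^2)$ | $\kappa b^2B^2$ |
| Gated DeltaNet | $\widetilde\Theta(B^4)$ | $\kappa B^6$ |
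| Kimi Delta Attention (exact targets) | $\widetilde\Theta(B^4)$ | $\kappa B^6$ |
| Dense gate, or channel-wise gate with a reflection | $\widetilde\Theta(B\sqrt{d/\kappa})$ | all |
| Nonlinear update | $\widetilde\Theta(d/\kappa)$ | all |

Stored information must survive until it is emitted, and a linear layer cannot remove noise from its own signal. A higher layer can read that signal and store a clean copy, but each cleaning uses up a layer. The only route back to the bottom is the output, which carries one token per step. Spreading the signal over several cells lengthens its life only to the extent that the gate can treat those cells as a unit.

Our contributions are:

- We replace the causal cut by a *staircase cut*, which crosses successive layers at successively later times and gives an additive bound on accessible outputs.
- We prove a ceiling that is independent of state size and assumes no contraction, together with constructions that match all three regimes up to logarithmic factors.
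- We separate the main linear recurrent mechanisms by the amount of memory they can use.

## 2 Related work

**Accessibility and state-size bounds.** Kuratov et al. (2025) measure the length of the targets that optimized prompts can produce. Meyer et al. (2026) and Anonymous (2026) bound the number of such targets by packing arguments. For copying, Jelassi et al. (2024) show that the state must be linear in the string length. In our noise model, at fixed depth and precision, a linear recurrence needs quadratic state, and with diagonal gates no state size suffices beyond a fixed length.

**Noisy recurrent memory.** Maass & Sontag (1999) show that bounded analog networks with Gaussian noise eventually forget. The closest quantitative results concern memory traces. Ganguli et al. (2008) show that finite dynamic range limits the Fisher memory of a time-invariant linear network to the square root of its size, and attain this rate by spreading the signal over many units. Toyoizumi (2012) obtains nearly linear lifetime by nonlinear error correction between stages. Our constructions use both ideas, and our middle regime extends the square-root law to gated, deep, autoregressive models. Those works do not give size-independent ceilings or compare gate families. Chung et al. (2026) show that affine recurrences cannot correct errors along directions that separate exactly preserved states.

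**State quantization.** Recent work studies how errors accumulate when a recurrent state is quantized at every update (Chen & He, 2026; Jiang, 2026; Nazari et al., 2026). It analyzes given checkpoints, whereas our bounds apply to all weights.

**Proof techniques.** The staircase is a cut-set argument in the sense of network information theory (El Gamal & Kim, 2011), combined with a Rényi-type converse following Arimoto (1973). Spreading a displacement over many noise steps is the idea behind privacy amplification by iteration (Feldman et al., 2018), which assumes non-expansive maps. We replace that assumption by the range constraint and offset retained information against the probability of overflow.

## 3 Noisy memory and accessible outputs

**Controlled setting.** The vocabulary $\mathcal V$ has $K\ge2$ tokens, and $\kappa=\ln K$. The prompt occupies times $t\le0$ and generation occupies times $t\ge1$. The model has $L$ layers, and layer $\ell$ receives input $x_t^\ell$.

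**Definition 3.1 (Noisy linear recurrent model).** A *recurrent layer* has $d_\ell$ cells and computes

$$h_t^\ell=A_t^\ell(x_t^\ell)\,h_{t-1}^\ell+w_t^\ell(x_t^\ell)+\xi_t^\ell,\qquad x_t^{\ell+1}=\phi_t^\ell(x_t^\ell,h_{t-1}^\ell,h_t^\ell),\tag{1}$$

where the $\xi_t^\ell$ are independent standard Gaussian vectors. It has *mixing width* $b_\ell$ if all its gates $A_t^\ell(x)$ are block diagonal for one partition of the cells into blocks of size at most $b_\ell$. A *window layer* outputs a function of its last $W_\ell$ inputs, which it stores exactly. The token $y_t$ is drawn from a distribution determined by $x_t^{L+1}$. The input $x_1^1$ is a fixed delimiter, and $x_{t+1}^1=y_t$.

The maps $A,w,\phi$ are arbitrary measurable functions. Signals between layers are noiseless and may have any dimension, so residual connections and arbitrary feedforward blocks are included. Window layers cover short convolutions and sliding-window attention. The recurrences of Mamba (Gu & Dao, 2024) and GLA (Yang et al., 2024) have mixing width one.

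The complete state $M_t$ consists of the recurrent states and the last $W_\ell-1$ inputs of each window layer. A prompt affects generation only through the law of $M_0$. Our upper bounds allow this law to be arbitrary.

**Range.** Fix an integer $B\ge1$. A state is *in range* if every recurrent cell lies in $[-B,B]$. This corresponds to about $\log_2B$ bits per cell, and a dithered quantizer with a random step size can produce exactly Gaussian errors (Hegazy & Li, 2022). We count leaving the range as failure. Section 4.4 treats clipping instead.

**Accessible outputs.** Generation stops when the output belongs to a fixed prefix-free set of strings, and a fixed function of the output is the *answer*. A run *succeeds* if it stops with the intended answer and is in range from the cut until it stops. This allows a random chain of thought of any length.

For *exact targets*, generation stops after $n$ tokens and the answer is the whole output. Let $\mathcal A_n\subseteq\mathcal V^n$ contain the targets for which some prompt succeeds with probability at least $1/2$. The frontier $L_{50}$ is the largest $n$ with $|\mathcal A_n|\ge K^n/2$.

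## 4 The value of memory in a deep linear recurrence

### 4.1 Matching bounds on accessible outputs

Define

$$V(d,b)=\min\big\{d/\kappa,\ B\sqrt{d/\kappa},\ bB^2\big\}.$$

Let $V_\ell=V(d_\ell,b_\ell)$ for a recurrent layer and $V_\ell=W_\ell-1$ for a window layer. Let $d_{\rm tot}\ge 1$ be the total number of recurrent cells.

**Theorem 4.1 (Upper bound).** *Suppose $N$ prompts with distinct intended answers have average success probability at least $p>0$. Then*

$$\log_KN\le\sum_{\ell=1}^LU_\ell+3\log_K(1/p),\tag{2}$$

*where $U_\ell=3(W_\ell-1)$ for a window layer and*

$$U_\ell=\min\Big\{\frac{d_\ell\ln B}{\kappa}+3,\ \ 9B\sqrt{\frac{d_\ell}{\kappa}}+3,\ \ 21\,b_\ell B^2\Big\}$$

*for a recurrent layer. In particular, $L_{50}\le\sum_\ell U_\ell+4$.*

A model *copies length $n$ with error $\delta$* if every string in $\mathcal V^n$, given as an ordinary token prompt, is reproduced successfully with probability at least $1-\delta$. Noise is also present while the prompt is read.

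**Theorem 4.2 (Attainment).** *Let $0<\delta<1$, $q=\lceil\log_2K\rceil$, and $\lambda=\ln(12nd_{\rm tot}/\delta)$. Assume $B^2\ge256\lambda$ and $d_\ell\ge2q$ for every recurrent layer.*

*(a) If $n\le\sum_\ell V_\ell/(64\lambda)$, some model with the given layer sizes and widths copies length $n$ with error $\delta$.*

*(b) Suppose all layers are recurrent with mixing width $b$ and at least $d_0$ cells, where $d_0$ is bounded by a fixed polynomial in $L,b,B,q,1/\delta$. Then the same holds for $n=L\lceil bB^2/256\rceil$.*

Appendix C gives the constructions. Since $U_\ell\le24V_\ell\ln B$ under these hypotheses, part (a) matches Theorem 4.1 up to logarithmic factors. Part (b) matches the ceiling up to an absolute constant. Some condition relating $B$ to the state size is unavoidable, because a layer with $2e^{B^2}$ cells overflows in one step with probability above $1/2$.

**Corollary 4.3 (Copying).** *Suppose a model with $L$ recurrent layers reproduces a uniformly random string of length $n\ge3L+3$ with probability at least $1/2$, possibly after a chain of thought. Then*

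$$d_{\rm tot}\ge\frac{\kappa\,(n-3L-3)^2}{81LB^2}.$$

*If its gates are diagonal, then $n\le21LB^2+3$, whatever the state size.*

*Proof.* Take $N=K^n$ in (2) and use $\sum_\ell\sqrt{d_\ell}\le\sqrt{Ld_{\rm tot}}$. □

**What the assumptions contribute.** The second and third regimes need both linearity and repeated noise. Store each bit in one cell as $\pm B/2$, in the buffer of Appendix C. If cells are perturbed only at the cut, by less than $B/2$, one GLA layer copies $\lfloor d/q\rfloor$ tokens. Under repeated noise, the nonlinear hold step $h\mapsto(B/2)\operatorname{sign}(h)+\xi$ achieves the same length with error at most $4nd\,e^{-B^2/8}$.

### 4.2 The staircase cut

For a finite measure $\mu$ and a probability measure $Q$, put

$$H(\mu\mid Q)=\int(d\mu/dQ)^{3/2}\,dQ,$$

with value $\infty$ unless $\mu\ll Q$. This functional is convex, monotone, and homogeneous of degree $3/2$ in $\mu$. It is multiplicative over products. For kernels $\nu_z$ and $Q_z$, Fubini's theorem gives

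$$H(\mu\otimes\nu_z\mid Q\otimes Q_z)\le H(\mu\mid Q)\,\sup_zH(\nu_z\mid Q_z).\tag{3}$$

Fix $\tau$ consecutive gates and writes of a recurrent layer, and start it at an in-range state $x$. Let $P_x$ be the law of its final state, restricted to the event that it stays in range. Thus $P_x$ has mass at most one.

The layer has *retention* $(\tau,c)$, with $c\ge0$, if for each such sequence there is a probability measure $Q$ with $H(P_x\mid Q)\le e^c$ for every $x$. We require $Q$ to depend measurably on the sequence. A window layer is assigned retention $(W_\ell-1,0)$.

**Theorem 4.4 (Staircase bound).** *If layer $\ell$ has retention $(\tau_\ell,c_\ell)$, then in the setting of Theorem 4.1,*

$$\ln N\le\sum_\ell(3\kappa\tau_\ell+2c_\ell)+3\ln(1/p).$$

*Proof.* Put $t_0=0$, $t_\ell=\tau_1+\dots+\tau_\ell$, $T=t_L$, and $c=\sum_\ell c_\ell$. Fix $u\in\mathcal V^T$. The *forced run* of prompt $i$ feeds back $u$ in place of the sampled tokens. In this run, the inputs of a layer do not depend on its own noise after the cut.

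Let $Z_\ell=(h_t^\ell)_{t_\ell\le t\le T}$, taken to be empty for a window layer. By induction on $\ell$, the tuple $Z_{<\ell}$ determines $x_t^\ell$ for $t_{\ell-1}<t\le T$. Hence $Z_{\le L}$ determines $M_T$. Let $E_\ell$ be the event that each recurrent layer $j\le\ell$ is in range at times $t_{j-1},\dots,t_j$. Let $\mu_{i,\ell}$ be the law of $Z_{\le\ell}$ restricted to $E_\ell$. We construct probability measures $Q_\ell$, independent of $i$, such that

$$H(\mu_{i,\ell}\mid Q_\ell)\le e^{c_1+\dots+c_\ell}.\tag{4}$$

A window layer changes nothing. For a recurrent layer, condition on $M_0$, on all noise in the lower layers, and on its own noise through time $t_{\ell-1}$. This fixes $z=Z_{<\ell}$, the occurrence of $E_{\ell-1}$, and $x=h^\ell_{t_{\ell-1}}$. The later noise of the layer remains independent standard Gaussian. The in-range law of $h^\ell_{t_\ell}$ is therefore $P_x$ for the gates and writes determined by $z$, or zero if $x$ is out of range.

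Given only $z$ and $E_{\ell-1}$, that law is a mixture of these measures. By convexity, its $H$-value relative to the retention measure $Q^z$ is at most $e^{c_\ell}$. The rest of $Z_\ell$ is generated from $(z,h^\ell_{t_\ell})$ by a kernel independent of $i$. Define $Q_\ell$ by drawing from $Q_{\ell-1}$, then from $Q^z$, then from this kernel. Now (3) gives (4).

Suppose generation does not stop within $u$. Let $f_i(Z_{\le L})$ be the probability that the model, resumed from $M_T$ after emitting $u$, gives answer $i$. Then $\sum_if_i\le1$. On the event that the actual run begins with $u$, its law is that of the forced run weighted by the probabilities of the tokens of $u$. This weight is at most one. By Hölder's inequality and $f_i^3\le f_i$,

$$\Pr\nolimits_i[\text{begins with }u\text{ and succeeds}]\le\int f_i\,d\mu_{i,L}\le e^{2c/3}\Big(\int f_i\,dQ_L\Big)^{1/3}.$$

The sum over $i$ is at most $e^{2c/3}N^{2/3}$. An output that stops by time $T$ has one answer, so its corresponding sum is at most one. These stopped outputs and the unstopped strings $u$ form a prefix-free family of at most $K^T$ strings. Thus $pN\le K^Te^{2c/3}N^{2/3}$. □

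### 4.3 How long one layer retains information

Consider one block of $b$ cells with fixed gates $A_1,\dots,A_\tau$ and fixed writes. Put $\Omega=[-B,B]^b$. The accumulated noise and its covariance satisfy

$$N_t=A_tN_{t-1}+\xi_t,\qquad G_t=A_tG_{t-1}A_t^\top+I,\qquad N_0=0,\quad G_0=0.$$

Define

$$\Lambda=\max_{1\le t\le\tau}\|G_t\|_{\rm op},\qquad \pi_*=\sup_{a_1,\dots,a_\tau\in\mathbb R^b}\Pr[a_t+N_t\in\Omega\text{ for }1\le t\le\tau].$$

**Lemma 4.5 (Retention against overflow).** *There is a Gaussian measure $Q$, depending measurably on the gates and writes, such that for all $x\in\Omega$ and integers $1\le s\le\tau$,*

$$H(P_x\mid Q)\le\pi_*\exp\Big(\frac{3bB^2}{s}\,e^{-(\tau-s)/\Lambda}\Big).\tag{5}$$

The proof is in Appendix A. A block can forget slowly only if $\Lambda$ is large, but then it risks overflow and $\pi_*$ is small. Once the product in (5) is at most one, adding further blocks cannot increase the bound.

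*Proof of Theorem 4.1.* We exhibit three retention pairs and apply Theorem 4.4, choosing the best pair for each layer. Given the gates, blocks evolve independently, so their bounds multiply.

*Storage.* Take $\tau=1$ and $Q$ uniform on $[-B,B]^d$. Then $dP_x/dQ\le(2B/\sqrt{2\pi})^d\le B^d$, which gives retention $(1,\frac d2\ln B)$. This step also applies to nonlinear updates.

*Diffusion.* Taking $s=\tau$ in (5) gives retention $(\tau,3dB^2/\tau)$. For $\tau=\lceil B\sqrt{2d/\kappa}\rceil$, we have $3\kappa\tau+2c\le6\sqrt2\,B\sqrt{d\kappa}+3\kappa$.

*Ceiling.* For a standard Gaussian $X$, comparing a square with its circumscribed disk gives

$$\Pr[|X|\le z]\le(1-e^{-z^2})^{1/2}\le\exp\big(-\tfrac12e^{-z^2}\big).\tag{6}$$

In a block of at most $b$ cells, let $v$ be the largest diagonal entry of any $G_t$. Then $\Lambda\le bv$. A Gaussian is most likely to lie in an interval when centered in it, so (6) gives $\pi_*\le\exp(-\frac12e^{-B^2/v})$. For $s=6bB^2$ and any $\tau\ge7bB^2$, the other factor in (5) is at most $\exp(\frac12e^{-B^2/v})$. The product is at most one, so the layer has retention $(7bB^2,0)$.

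For the frontier bound, take $N\ge K^n/2$ and $p=1/2$. □

### 4.4 Clipping in place of failure

A *clipped* layer projects the state in (1) onto $[-B,B]^d$ after each update, so it never overflows. For non-expansive gates, this raises the ceiling by at most a logarithmic factor.

**Proposition 4.6.** *If a clipped layer has $\|A_t\|_{\rm op}\le1$, then (2) holds with*

$$U_\ell=3+\min\big\{9B\sqrt{d_\ell/\kappa},\ 12\,b_\ell B^2(1+\lceil\log_2d_\ell\rceil)\big\}.$$

Appendix D gives the proof.

## 5 The delta rule: mechanism-specific ceilings

A delta-rule head has a matrix state with update

$$S_t=(I-\beta_tk_tk_t^\top)D_tS_{t-1}+\beta_tk_tv_t^\top+\xi_t,\qquad\|k_t\|_2\le1.\tag{7}$$

Gated DeltaNet has $D_t=\alpha_tI$ (Yang et al., 2025). Kimi Delta Attention (KDA) allows any diagonal $D_t$ with entries in $[0,1]$ (Kimi Team, 2025). Both use $\beta_t\in[0,1]$. Grazzi et al. (2025) extend the range to $[0,2]$ for state tracking, which permits reflections.

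Each column of $S_t$ is a block, so the ceiling in Theorem 4.1 grows with the key dimension. The structure of (7) gives bounds that do not. Below, the number and dimensions of the heads are unrestricted, and $C$ is an absolute constant.

**Theorem 5.1 (Delta-rule ceilings).**

*(a) For a Gated DeltaNet layer, even with $\beta_t\in[0,2]$ and arbitrary real $\alpha_t$, inequality (2) holds with $U_\ell=672B^4$.*

*(b) If all layers are KDA layers with $\beta_t\in[0,1]$, then for every $n$,*

$$\log_K|\mathcal A_n|\le CB^4\sum_\ell\ln(3d_\ell B^2).$$

**Theorem 5.2 (Delta-rule constructions).** *Under the hypotheses of Theorem 4.2, length $n$ can be copied with error $\delta$ by*

*(a) Gated DeltaNet layers with $\alpha_t,\beta_t\in[0,1]$, if $n\le\sum_\ell V(d_\ell,B^2)/(64\lambda)^2$;*

*(b) KDA layers with $\beta_t\in[0,2]$, if $n\le\sum_\ell V(d_\ell,\infty)/(128\lambda)$.*

Appendices B and C give the proofs. Gated DeltaNet behaves as if its mixing width were $B^2$. It can erase one noisy direction per step, and it must return to each direction within about $B^2$ steps. A reflection can instead move the signal to a different set of cells in one step, after which a channel-wise gate clears all the vacated cells at once.

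## 6 Discussion and conclusion

**Sizing memory.** Up to logarithmic factors, the value of a layer grows linearly until $d\approx\kappa B^2$, then as a square root until $d\approx\kappa b^2B^2$, and then stops growing. At the ceiling, doubling the depth doubles the bound and one more bit per cell quadruples it. A window layer adds value proportional to its width.

**Scope.** At 16- or 32-bit precision, the ceilings lie far above the frontiers measured by Anonymous (2026), and they do not explain those measurements. They concern low-precision or analog states and the scaling of large ones. Deterministic rounding, state-dependent rescaling, and schemes that skip write-backs are outside Definition 3.1. Our constructions use a position signal and hand-set gates, so they determine what an architecture permits rather than what training finds.

**Future work.** It remains open to remove the logarithmic gaps, to extend Theorem 5.1(b) to random chains of thought, and to extend Theorem 5.1 to clipped states.

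## A Proof of Lemma 4.5

### A.1 Centering on an in-range path

For a path $h=(h_0,\dots,h_\tau)$, let $e(h)=(h_t-A_th_{t-1}-w_t)_{t=1}^\tau$ be the noise that produces it. The map $e$ is affine. Let $g$ minimize $\|e\|$ over $\Omega^{\tau+1}$. Choosing the minimizer of least norm makes $g$ a Borel function of the gates and writes. Let $g^x$ minimize $\|e\|$ over the paths in $\Omega^{\tau+1}$ that start at $x$. Write $e^\circ=e(g)$ and $e^x=e(g^x)$.

Each of these vectors is the point of least norm in a convex set. Hence, for every in-range path $h$ starting at $x$,

$$\|e(h)\|^2\ge\|e^x\|^2+\|e(h)-e^x\|^2,\qquad\|e^x-e^\circ\|\le\|e^x\|.\tag{8}$$

Let $J_t$ be the linear map with $N_t=J_t\xi$. Write $J=J_\tau$ and $G=G_\tau=JJ^\top\succeq I$, and define

$$Q=\mathcal N(g_\tau,G).$$

For a standard Gaussian $\eta\in\mathbb R^{b\tau}$, let $\widetilde P_x$ be the law of $g^x_\tau+J\eta$ restricted to

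$$S=\{\eta:\ g_t^x+J_t\eta\in\Omega\text{ for all }t\}.$$

Substituting $\eta=\xi-e^x$ in the Gaussian density and using (8) gives

$$P_x\le e^{-\|e^x\|^2/2}\,\widetilde P_x.\tag{9}$$

### A.2 Comparison with the reference

Put $z=g_\tau^x-g_\tau$ and $a=J^\top G^{-1}z$, so that $\|a\|=\|G^{-1/2}z\|$. We have $\widetilde P_x\le\mathcal N(g^x_\tau,G)$. At the point $g_\tau^x+J\eta$, the density of the latter relative to $Q$ is $\exp(\langle a,\eta\rangle+\|a\|^2/2)$. Therefore

$$H(\widetilde P_x\mid Q)=\int\Big(\frac{d\widetilde P_x}{dQ}\Big)^{1/2}d\widetilde P_x\le\mathbb E\big[\mathbf 1_S\,e^{\langle a,\eta\rangle/2+\|a\|^2/4}\big]=e^{3\|a\|^2/8}\Pr[\eta+a/2\in S].$$

The last probability is at most $\pi_*$. With (9), this gives

$$H(P_x\mid Q)\le\pi_*\exp\big(\tfrac38\|a\|^2-\tfrac34\|e^x\|^2\big).\tag{10}$$

### A.3 Spreading the displacement

Let $\Delta_t=g_t^x-g_t$. Both paths are in range, so $\|\Delta_t\|^2\le4bB^2$. With $\theta_t=\min\{t/s,1\}$,

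$$\theta_t\Delta_t-A_t\theta_{t-1}\Delta_{t-1}=\underbrace{(\theta_t-\theta_{t-1})\Delta_t}_{\zeta_t}+\underbrace{\theta_{t-1}(e^x_t-e^\circ_t)}_{\zeta'_t}.$$

Since $\theta_0=0$ and $\theta_\tau=1$, it follows that $z=J\zeta+J\zeta'$. The vector $\zeta$ is supported on the first $s$ times and has $\|\zeta\|^2\le4bB^2/s$. By (8), $\|G^{-1/2}J\zeta'\|\le\|\zeta'\|\le\|e^x\|$.

For $t\ge s$, let $C_t$ be the covariance of the part of $N_t$ due to $\xi_1,\dots,\xi_s$. Then $C_s=G_s$. If $C_{t-1}\preceq\varrho\,G_{t-1}$, then

$$C_t=A_tC_{t-1}A_t^\top\preceq\varrho\,(G_t-I)\preceq\varrho\,(1-1/\Lambda)G_t.$$

Thus $C_\tau\preceq e^{-(\tau-s)/\Lambda}G$. Since $C_\tau$ is the Gram matrix of the restriction of $J$ to the first $s$ times, $\|G^{-1/2}J\zeta\|^2\le e^{-(\tau-s)/\Lambda}\|\zeta\|^2$. Consequently,

$$\|a\|^2\le\frac{8bB^2}{s}e^{-(\tau-s)/\Lambda}+2\|e^x\|^2.$$

In (10), the terms in $\|e^x\|^2$ cancel, leaving (5). □

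## B Proof of Theorem 5.1

### B.1 Gated DeltaNet

We show that each column has retention $(\tau,0)$ with $\tau=224B^4$. Let $b$ be its dimension. If $b\le32B^2$, then $\tau\ge7bB^2$ and the ceiling argument of Section 4.3 applies.

Suppose $b>32B^2$. Take $s=64B^2$ in (5), and put $\Gamma=16B^2$. Define $\sigma_0=0$ and $\sigma_t=\alpha_t^2\sigma_{t-1}+1$. Since $\|I-\beta_tk_tk_t^\top\|_{\rm op}\le1$, we have $G_t\preceq\sigma_tI$.

*Case 1: $\sigma_t\le\Gamma$ for all $t\le\tau$.* Then $(\tau-s)/\Lambda\ge B^2$, so the exponent in (5) is at most $\frac{3b}{64}e^{-B^2}$. The coordinates of $N_1$ are independent, so (6) gives $\pi_*\le\exp(-\frac b2e^{-B^2})$. The product is at most one.

*Case 2: there is a first $t\le\tau$ with $\sigma_t>\Gamma$.* Let

$$\sigma'=\sum_{j=\max\{1,t-\Gamma\}}^t(\alpha_{j+1}\cdots\alpha_t)^2.$$

If $t\le\Gamma+1$, then $\sigma'=\sigma_t$. Otherwise,

$$\frac{\sigma_t-\sigma'}{\sigma_t}=\prod_{j=t-\Gamma}^t\Big(1-\frac1{\sigma_j}\Big)\le(1-1/\Gamma)^\Gamma\le\tfrac12.$$

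In either case $\sigma'\ge8B^2$.

On vectors $z$ orthogonal to the last $\min\{t,\Gamma\}$ keys, the corresponding gates act as scalars. Hence $z^\top G_tz\ge\sigma'\|z\|^2$ on a subspace of dimension at least $b-\Gamma\ge b/2$. For a Gaussian $X$ with covariance $G_t$ and any mean,

$$\Pr[X\in\Omega]\le e^{b/2}\,\mathbb E e^{-\|X\|^2/(2B^2)}\le e^{b/2}\det(I+G_t/B^2)^{-1/2}\le e^{b/2}9^{-b/4}\le e^{-3b/64}.$$

So $\pi_*\le e^{-3b/64}$, and (5) is again at most one. Theorem 4.4 proves part (a).

### B.2 Kimi Delta Attention

**Lemma B.1.** *For KDA gates with $\beta_t\in[0,1]$, if all diagonal entries of $G_1,\dots,G_\tau$ are at most an integer $v$, then $\Lambda\le8100v^2$.*

*Proof.* Put $r=9v$, and suppose $\Lambda>100r^2$. Let $z_0$ be a unit eigenvector of some $G_t$ with eigenvalue $\Lambda$. The gates are non-expansive, so $t\ge\Lambda>r$. Number the last $r$ gates backward from time $t$ as $R_jD_j$, where $R_j$ is the delta-rule factor. Put $z_j=D_jR_jz_{j-1}$. Then

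$$\Lambda=\sum_{j<r}\|z_j\|^2+z_r^\top G_{t-r}z_r\le r+\Lambda\|z_r\|^2.$$

Thus $1-\|z_r\|^2\le r/\Lambda$, and $\|z_r\|\ge0.99$.

Since $0\preceq R_j\preceq I$, we have $\|(I-R_j)z_{j-1}\|^2\le\|z_{j-1}\|^2-\|z_j\|^2$. Write $\bar D=D_r\cdots D_1$. Telescoping and Cauchy–Schwarz give

$$\|z_r-\bar Dz_0\|\le\sum_{j=1}^r\|(I-R_j)z_{j-1}\|\le r/\sqrt\Lambda\le0.1.$$

Hence $\|\bar Dz_0\|^2\ge3/4$. At least half the squared norm of $z_0$ therefore lies on $F=\{i:\bar D_{ii}\ge1/2\}$. Since $G_t\succeq\Lambda z_0z_0^\top$, we get $|F|v\ge\Lambda/2$, and so $|F|\ge2r$.

Consider the vectors $z$ supported on $F$ such that $R_j$ fixes $D_{j-1}\cdots D_1z$ for every $j\le r$. These are $r$ linear conditions, so the vectors form a subspace of dimension at least $|F|/2$. For such $z$, each backward iterate equals $D_j\cdots D_1z$ and has norm at least $\|z\|/2$. Thus $z^\top G_tz\ge r\|z\|^2/4$. Taking the trace over $F$ gives $|F|v\ge|F|r/8$, which contradicts $r=9v$. □

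Call a layer's gate sequence *tame* if all diagonal entries of its matrices $G_t$ are at most $16B^2$. Choose

$$\tau_\ell=1+\big\lceil8100\,(16B^2)^2\ln(3d_\ell B^2)\big\rceil.$$

For tame sequences, Lemma B.1 and (5) with $s=1$ give the retention inequality with $c_\ell=1$. A sequence that is not tame stays in range with probability at most $\Pr[|X|\le1/4]<1/5$, where $X$ is standard Gaussian.

If $n\le T=\sum_\ell\tau_\ell$, part (b) is immediate. Otherwise each target in $\mathcal A_n$ determines its own forced prefix $u$. In that forced run, the event that $\ell$ is the first layer whose gates on $(t_{\ell-1},t_\ell]$ are not tame is determined by $Z_{<\ell}$. These events are disjoint. So the probability that some layer is not tame and yet $E_L$ occurs is at most $1/5$.

Now repeat the proof of Theorem 4.4, adding tameness of layers $1,\dots,\ell$ to $E_\ell$. The kernel in (3) is zero for sequences that are not tame, so (4) still holds. Each target satisfies $\int f_i\,d\mu_{i,L}\ge1/2-1/5$ for its own prefix. Hence $\ln|\mathcal A_n|\le3\kappa T+2L+3\ln(10/3)$, which proves part (b). □

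## C Proofs of Theorems 4.2 and 5.2

### C.1 Registers

Fix $0<\gamma\le1$. A *register of gain $g$* is a block with unit vectors $u_t$ whose entries have magnitude at most $g^{-1/2}$. A write step uses gate zero and sets

$$h_t=\pm\tfrac12B\sqrt g\,u_t+\xi_t.$$

A hold step writes nothing and uses a gate with $A_tu_{t-1}=\gamma u_t$ and $A_t^\top u_t=\gamma u_{t-1}$. While it is held, the value $s_t=\langle u_t,h_t\rangle$ obeys $s_t=\gamma s_{t-1}+\langle u_t,\xi_t\rangle$. Starting from the zero state, the residual $h_t-s_tu_t$ is a centered Gaussian that does not depend on the written signs. Let $\nu$ bound its coordinate variances. We use three registers.

1. **Averaging.** Use $g$ cells, the normalized constant vector $u$, and $A_t=\gamma uu^\top$. The residual contains only the latest noise, so $\nu=1$. For $g=1$, this is a diagonal gate.

2. **Delta rule.** Use the same $u$ and $A_t=\gamma(I-k_tk_t^\top)$, where $k_t$ cycles through an orthonormal basis of $u^\perp$. For $g=1$, use $\beta_t=0$. Each residual direction is erased at least once in any $g$ steps, so $\nu=g$.

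3. **Reflection.** Split $2g$ cells into two halves, and let $u_t$ be the normalized indicator of half $t\bmod2$. Let $D_t$ equal $\gamma$ on the support of $u_{t-1}$ and zero elsewhere. Take $A_t=(I-2kk^\top)D_t$ with $k=(u_0-u_1)/\sqrt2$. The reflection swaps $u_0$ and $u_1$ and fixes their orthogonal complement. So $A_t$ maps $u_{t-1}^\perp$ into the half that $D_{t+1}$ erases, and $\nu=2$.

In the last two cases, a write is (7) with $D_t=0$, $\beta_t=1$, and $k_t=u_t$. A hold has $v_t=0$.

### C.2 A delay line

Give layer $\ell$ a buffer of $\tau_\ell$ slots. Each slot holds the $q$ bits of one token, with $r$ registers per bit. At time $t$, the layer decodes slot $t\bmod\tau_\ell$ from $h_{t-1}$, reading each bit as the sign of the sum of its $r$ values. It passes that token upward and overwrites the slot with its current input. All other slots hold, and unused cells have gate and write zero.

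Without decoding errors, the layer delays its input by $\tau_\ell$ steps. A window layer provides any delay up to $W_\ell-1$, and any layer provides delay zero. If the delays sum to $n$, the prompt at times $1-n,\dots,0$ is emitted at times $1,\dots,n$.

Suppose that for some $\omega\ge1$, every layer satisfies

$$\nu\le\omega,\qquad\sum_{j<\tau_\ell}\gamma^{2j}\le g\omega,\qquad r\gamma^{2\tau_\ell}\ge1.\tag{11}$$

The gates depend only on time, so the noise part of the state is a fixed Gaussian process. The noise in each $s_t$ has variance at most $g\omega$. Each used cell therefore has signal at most $B/2$ and noise variance at most $4\omega$. It overflows at a given time with probability at most $2e^{-B^2/(32\omega)}$. A bit is misread with probability at most $\exp(-r\gamma^{2\tau_\ell}B^2/(8\omega))\le e^{-B^2/(32\omega)}$.

With $d_{\rm used}$ used cells, a union bound over the $2n$ steps bounds the failure probability by

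$$6nd_{\rm used}\,e^{-B^2/(32\omega)}+4nd_{\rm tot}\,e^{-B^2/2}.\tag{12}$$

The second term accounts for unused cells and is at most $\delta/3$.

### C.3 Choice of parameters

**Theorem 4.2(a).** Take $\gamma=r=1$ and $\omega=B^2/(32\lambda)\ge8$. The first term of (12) is at most $\delta/2$. Put $D=d/q$. Averaging registers of gain $g\le b$ permit every integer delay up to $\min\{g\omega,D/g\}$.

If $D\le\omega$, take $g=1$. Otherwise take $g=\min\{b,\lceil\sqrt{D/\omega}\rceil\}$. Since $q\le3\kappa$, the largest permitted delay is at least

$$\tfrac12\min\{D,\ \tfrac12\sqrt{D\omega},\ b\omega\}\ge V(d,b)/(64\lambda).$$

**Theorem 5.2.** Delta-rule registers satisfy $\nu\le\omega$ for $g\le\lfloor\omega\rfloor$. The preceding calculation with $b=\lfloor\omega\rfloor\ge B^2/(64\lambda)$ proves (a). Reflection registers allow any gain and use twice as many cells. The same calculation with $d/2$ cells and $b=\infty$ proves (b).

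**Theorem 4.2(b).** Use averaging registers of gain $b$, with

$$\tau=\Big\lceil\frac{bB^2}{256}\Big\rceil,\qquad r=\Big\lceil\frac{12L^2\tau^2qb}{\delta}\Big\rceil,\qquad\omega=\frac{B^2}{64\ln r},\qquad\gamma^2=1-\frac1{b\omega}.$$

Each layer uses $d_0=\tau qrb$ cells. Since $r\le d_0\le d_{\rm tot}$, we have $\ln r\le\lambda$ and $\omega\ge4$. Also $\sum_j\gamma^{2j}\le b\omega$. Finally, $\tau\le bB^2/128$ gives $\gamma^{2\tau}\ge e^{-2\tau/(b\omega)}\ge1/r$. Thus (11) holds, and the first term of (12) equals $6L^2\tau^2qb/r\le\delta/2$. □

## D Proof of Proposition 4.6

We use two published results.

- Let $X_t=\psi_t(X_{t-1})+\xi_t$, with each $\psi_t$ 1-Lipschitz and the $\xi_t$ independent standard Gaussians. The laws of $X_\tau$ from starting points $x,x'$ have Rényi divergence $D_\alpha\le\alpha\|x-x'\|^2/(2\tau)$ for every $\alpha\ge1$ (Feldman et al., 2018).
- If any two rows of a Markov kernel are within total variation distance $\theta$, the kernel contracts $\chi^2$-divergence by a factor $\theta$ (Del Moral et al., 2003).

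Clipping is 1-Lipschitz. Applying the first result to the states before clipping, and then post-processing, gives $D_\alpha(P_x\|P_{x'})\le2\alpha bB^2/\tau$ for a block of $b$ cells. Take $Q=P_0$. Since $\ln H=\frac12D_{3/2}$, the layer again has retention $(\tau,3dB^2/\tau)$.

Over $4bB^2$ steps, the same bound gives $D_2\le1$ and $D_1\le1/2$. Hence $\chi^2\le2$, and the total variation distance is at most $1/2$ by Pinsker's inequality. After $j$ further periods of this length, $\chi^2\le2^{1-j}$. Each block then satisfies

$$H\le(1+\chi^2)^{1/2}\le\exp(2^{-j}).$$

There are at most $d$ blocks, so $j=\lceil\log_2d\rceil$ gives retention $(4bB^2(j+1),1)$.

The proof of Theorem 4.4 uses only the retention inequality and the fact that a layer, given its inputs, is a Markov chain driven by its own noise. It therefore applies to clipped layers, and these two retention pairs give the stated bound. □
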